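# The Critical Depth of the Feature Centroid Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Oversmoothing in graph neural networks (GNNs) can be pictured as the steady shrinking of the feature centroid simplex, the convex hull of the class centroids. We ask which motions this simplex can actually perform under repeated mean aggregation on an undirected graph. For graphs with $n$ nodes and classes of comparable size, the answer changes sharply at the depth $T$ with $T^T=n$. Before this depth, the simplex can follow any prescribed sequence of shapes inside the initial one. After it, the simplex can move only slowly, apart from an odd–even alternation, and we determine its maximal speed up to a constant factor. In the critical window $T/n^{1/T}\to\lambda$, we characterize all limiting motions: they are exactly the moving averages of arbitrary motions with Poisson$(\lambda)$ weights. The constraints hold for every finite reversible Markov chain and need no spectral gap or random graph model.

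## 1 Introduction

Graph neural networks represent a node by repeatedly averaging features over its neighborhood (Kipf & Welling, 2017). On a connected graph, such averaging eventually makes all nodes look alike. This effect, called oversmoothing, is usually quantified through the graph spectrum (Oono & Suzuki, 2020). The behavior at finite depth has been studied mainly in random graph models (Keriven, 2022; Wu et al., 2023).

Ji et al. (2025) give a geometric account of the effect. They represent each label class by its feature centroid and follow the simplex spanned by the centroids. Under a mean-field assumption, every layer applies the same stochastic matrix to the vertices, and one obtains nested simplexes shrinking to a point.

However, an actual graph need not satisfy this assumption, and convergence to a point says little about the route taken. We therefore ask: *which sequences of simplexes can feature aggregation produce?*

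Our main technical idea is to compare a random walk with its time reversal. To steer the centroids at depth $T$, a graph must let the walk remember how many steps it has taken. On an undirected graph, every step can be undone. Making this unlikely at each of $T$ steps turns out to require about $T^T$ nodes. At exactly this size, the unavoidable backward steps are Poisson distributed. Our contributions are as follows:

- We show that the simplex can perform any motion up to a critical depth $(1+o(1))\log n/\log\log n$, even with noise-free features (Theorem 1).
- We prove a speed limit for every graph and depth. For $n$ nodes, it is of order $\sqrt{(n^{1/t}-1)/t}$ at depth $t$, and we give matching examples (Theorem 2).
- We determine all limiting motions in the critical window (Theorem 3), and hence the exact limiting speed (Corollary 1).

Notations and proofs are in Appendices A and B. Related works and limitations are discussed in Appendices C and D.

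## 2 The Feature Simplex and Its Trajectory

In this section, we define the trajectory of the simplex and the one graph parameter that enters our bounds.

### 2.1 Aggregation and centroids

Let $G=(V,E)$ be a connected, undirected graph. Let $N_v$ consist of $v$ and its neighbors, and put $d_v=|N_v|$. Mean aggregation is the stochastic matrix with $P(v,u)=1/d_v$ for $u\in N_v$. It is reversible with respect to $\pi(v)=d_v/\sum_u d_u$.

The nodes are partitioned into classes $D_c$ of size $n_c$, where $c\in C$ and $k=|C|\ge2$ is fixed. Node $v$ has a feature $x^v\in\mathbb R^m$. We write $\nu_c$ for the uniform distribution on $D_c$.

**Definition 1.** *The centroid of class $c$ and the feature centroid simplex at depth $t$ are*
$$g_c^{(t)}=\sum_{v\in V}(\nu_cP^t)(v)\,x^v,\qquad \Delta_g^{(t)}=\mathrm{conv}(\{g_c^{(t)}\mid c\in C\}).$$
*The imbalance of class $c$ is $\kappa_c=\max_v\nu_c(v)/\pi(v)$.*

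### 2.2 Model datasets

Fix a simplex $\Delta_e=\mathrm{conv}(\{e_c\mid c\in C\})$ of diameter $1$.

**Definition 2.** *The family $\mathcal D_n$ consists of all datasets as above such that $|V|\le n$, every class has at least $|V|/(2k)$ nodes, and $x^v=e_c$ for $v\in D_c$.*

The features in $\mathcal D_n$ carry no noise, so $\Delta_g^{(0)}=\Delta_e$ and all motion is due to the graph. Let $\bar d$ be the average of the $d_v$. Since $d_v\ge2$, every dataset in $\mathcal D_n$ satisfies
$$\kappa_c\le k\bar d\le kn.\tag{1}$$

We measure speed over two layers. This removes a parity effect: on a balanced complete bipartite graph, the centroids of the two sides keep swapping for order $n$ layers.

**Definition 3.** *The maximal deformation at depth $t$ is*
$$\Gamma(n,t)=\max_{\mathcal D_n}\max_{c\ne c'}\big\|(g_c^{(t+2)}-g_{c'}^{(t+2)})-(g_c^{(t)}-g_{c'}^{(t)})\big\|.$$

In the terminology of Ji et al. (2025), this is the least $\epsilon$ for which the centroids at depths $t$ and $t+2$ are always vertex $\epsilon$-quasi isometric.

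## 3 The Geometry of Repeated Aggregation

The quantity $T/n^{1/T}$ separates three regimes. We treat small values, large values and the transition in this order.

### 3.1 Free motion

**Theorem 1.** *For each $\epsilon\in(0,1)$, there is $\alpha=\alpha(k,\epsilon)$ such that the following holds whenever $T\geq 1$ and $n\ge(\alpha T)^T$. Given any points $z_c^{(t)}\in\Delta_e$, some dataset in $\mathcal D_n$ satisfies*
$$\|g_c^{(t)}-z_c^{(t)}\|\le\epsilon\qquad\text{for all }c\in C,\ 1\le t\le T.$$

**Discussions** Averaging cannot move a centroid out of $\Delta_e$. At these depths, this is the only constraint up to the error $\epsilon$. The simplex may collapse, recover its full size or permute its vertices, on any schedule.

### 3.2 The speed limit

**Theorem 2.**

*(a) For any graph, any features forming a set of diameter at most $1$, and any $t\ge1$,*
$$\|g_c^{(t+2)}-g_c^{(t)}\|\le8\sqrt{\frac{\kappa_c^{1/t}-1}{t}}.$$

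*(b) For all sufficiently large $n$ and $1\le t\le n^{1/4}$, we have, up to factors depending only on $k$,*
$$\Gamma(n,t)\asymp\min\left\{1,\sqrt{\frac{n^{1/t}-1}{t}}\right\}.$$

**Discussions** The spectral theorem gives the bound $O(\sqrt{\kappa_c}/t)$, which on $\mathcal D_n$ can be vacuous until depth $\sqrt n$. By (a), the speed tends to zero as soon as $t/n^{1/t}\to\infty$. For $t\ge\log n$, it is $O(\sqrt{\log n}/t)$. By (1), the upper bounds also hold with $\bar d$ in place of $n$, so sparse graphs slow down earlier.

### 3.3 The critical window

Define $T_*$ by $T_*^{T_*}=n$, so that $T_*\sim\log n/\log\log n$. If $T=\lfloor T_*+sT_*/\log T_*\rfloor$ for a fixed real $s$, then $T/n^{1/T}\to e^s$. Our main result describes this window.

**Theorem 3.** *Let $n,T\to\infty$ along a sequence with $T/n^{1/T}\to\lambda\in[0,\infty)$. For points $a_c^{(j)}$, $c\in C$, $j\in\mathbb Z$, the following are equivalent.*

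*(a) There are datasets in $\mathcal D_n$ such that $g_c^{(T+j)}\to a_c^{(j)}$ for every $c$ and $j$.*

*(b) There are points $z_c^{(j)}\in\Delta_e$ such that, for every $c$ and $j$,*
$$a_c^{(j)}=\sum_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}\,z_c^{(j-2i)}.\tag{2}$$

**Corollary 1.** *In the same limit,*
$$\max_{\mathcal D_n}\max_{c}\|g_c^{(T+2)}-g_c^{(T)}\|\ \longrightarrow\ \max_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}.$$

**Discussions** Formula (2) describes a walk that follows a schedule but steps backward a Poisson number of times, losing two layers each time. This is the behavior of a walk on a regular tree of degree about $T/\lambda$. The content of (a)$\Rightarrow$(b) is that no graph of the given size does better, however irregular it is. This implication holds for arbitrary features in a fixed compact convex set, which then replaces $\Delta_e$. It requires only $\liminf T/\kappa_c^{1/T}\ge\lambda$.

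## 4 Consequences for GNNs

**The mean-field picture** For a dataset in $\mathcal D_n$, the rows of the class-level matrix $M$ of Ji et al. (2025) are the barycentric coordinates of the $g_c^{(1)}$. Let $\bar e$ be the barycenter of $\Delta_e$. In Theorem 1, take $z_c^{(1)}=\bar e$ and $z_c^{(t)}=e_c$ for $t\ge2$. The powers of $M$ then predict immediate collapse, while the true simplex has almost full size at every depth from $2$ to $T$. Hence an assumption of mean-field type cannot be dropped from that picture.

**Collapse and revival** Suppose that, in the critical window, the even depths alternate between the point $\bar e$ and the simplex with vertices $\bar e+r(e_c-\bar e)$, where $r\geq0$. The map (2) is injective on bounded sequences, fixes constants and multiplies the alternating part by $e^{-2\lambda}$. Thus $z_c^{(j)}=\bar e+\frac r2(1\pm e^{2\lambda})(e_c-\bar e)$ for even $j$. For $\lambda>0$, the motion is therefore realizable if and only if
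$$r\le\min\left\{\frac2{e^{2\lambda}+1},\ \frac2{(k-1)(e^{2\lambda}-1)}\right\}.$$

**Total travel** Over a wide range of depths, the free phase accounts for almost all of the distance that a centroid can cover.

**Corollary 2.** *If $\log n\le T\le\exp((\log n)^{1/3})$, then*
$$\max_{\mathcal D_n}\max_c\sum_{t=1}^T\|g_c^{(t+2)}-g_c^{(t)}\|=(1+o(1))\frac{\log n}{\log\log n}.$$

## 5 Conclusions

Under mean aggregation, the feature centroid simplex is unconstrained until the depth $T$ with $T^T\approx n$, and it obeys a sharp speed limit afterwards. The transition is described exactly by Poisson averaging. Both constraints come from reversibility alone.

## A List of Notations

| Object | Notation |
|---|---|
| Aggregation matrix, stationary distribution | $P,\ \pi$ |
| Uniform distribution on a class, its imbalance | $\nu_c,\ \kappa_c$ |
| Initial simplex, simplex at depth $t$ | $\Delta_e,\ \Delta_g^{(t)}$ |
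| Model datasets, maximal deformation | $\mathcal D_n,\ \Gamma(n,t)$ |
| Random walk, its filtration | $X_t,\ \mathcal F_t$ |
| Scalar feature after $s$ layers | $f_s=P^sf$ |

## B Theoretical Discussions and Proofs

### B.1 Constraints on reversible chains

In this subsection, $P$ is any Markov chain on a finite set $V$ that is reversible with respect to a positive distribution $\pi$. We fix a distribution $\nu\le\kappa\pi$ and a function $f:V\to[0,1]$, and put $f_s=P^sf$. The symbols $\mathbb P,\mathbb E$ refer to the chain $(X_t)$ started from $\nu$.

We use two standard facts. For each $N$, the process $f_{N-t}(X_t)$, $0\le t\le N$, is a martingale. The expected sum of the squared increments of a $[0,1]$-valued martingale is at most $1/4$.

**Lemma 1.** *Let $\phi_t:V\times V\to[0,\infty)$ and $\bar\phi_t(v)=\sum_uP(v,u)\phi_t(u,v)$. Then*
$$\mathbb E\prod_{t=1}^T\frac{1+\phi_t(X_{t-1},X_t)}{1+\bar\phi_t(X_t)}\le\kappa.$$

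*Proof.* For the stationary chain, the law of $X_{t-1}$ given $X_t,\dots,X_T$ is $P(X_t,\cdot)$. Integrating out $X_0,X_1,\dots$ in turn shows that the product has stationary mean $1$. The law of the path started from $\nu$ is at most $\kappa$ times the stationary law. $\square$

For the next two lemmas, fix $T\ge1$ and consider the martingales
$$A_t=f_{T-t}(X_t),\qquad B_t=f_{T+2-t}(X_t),\qquad U_t=B_t-A_t.$$
For $1\le t\le T$, put
$$\xi_t=B_t-A_{t-1},\qquad \sigma_t^2=\mathbb E[(B_{t+1}-B_t)^2\mid\mathcal F_t].$$
Then $\sum_t\mathbb E\sigma_t^2\le1/4$. Notice that $B_t$ and $\sigma_t^2$ are the mean and variance of $f_{T+1-t}$ under $P(X_t,\cdot)$. Therefore:

$(*)$ If $X_{t-1}$ is resampled from $P(X_t,\cdot)$, then given $X_t$, the variable $\xi_t$ has mean $0$ and variance $\sigma_t^2$.

**Lemma 2.** $\displaystyle\sum_v\nu(v)\big(f_{T+2}(v)-f_T(v)\big)^2\le\frac{5\kappa^{1/T}}T$.

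*Proof.* The left side is $\rho^2=\mathbb EU_0^2$. Put $\theta=T\rho^2$. We may assume $\theta\ge1$. Define
$$L_0=\frac{U_0^2}{\rho^2},\qquad L_t=L_{t-1}\frac{U_t^2}{\mathbb E[U_t^2\mid\mathcal F_{t-1}]},$$
with $L_t=0$ if $L_{t-1}=0$. Since $\mathbb E[U_t^2\mid\mathcal F_{t-1}]\ge U_{t-1}^2$, induction shows that $L_t$ is a well-defined martingale of mean $1$ with $L_t\le U_t^2/\rho^2$.

Let $\widetilde{\mathbb E}$ denote expectation with density $L_T$. Under this measure, no $U_t$ vanishes. Moreover, $\widetilde{\mathbb E}[\Xi/U_t^2]\le\mathbb E[\Xi]/\rho^2$ for every $\mathcal F_t$-measurable $\Xi\ge0$. With $\eta_t=(A_t-A_{t-1})/U_t$, this gives
$$\widetilde{\mathbb E}\sum_{t=1}^T\eta_t^2\le\frac1{4\rho^2},\qquad\widetilde{\mathbb E}\sum_{t=1}^T\frac{\sigma_t^2}{U_t^2}\le\frac1{4\rho^2}.$$

In Lemma 1, take $\phi_t=4\theta\xi_t^2/U_t^2=4\theta(1+\eta_t)^2$, and $\phi_t=0$ where $U_t=0$. By $(*)$, we have $\bar\phi_t=4\theta\sigma_t^2/U_t^2$ where $U_t\neq0$. Concavity of the logarithm gives
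$$\widetilde{\mathbb E}\sum_t\log(1+\bar\phi_t)\le T\log2.$$
Treating $|\eta_t|\le1/2$ and $|\eta_t|>1/2$ separately shows that $\log(1+\phi_t)\ge(1-4\eta_t^2)\log\theta$. Hence
$$\widetilde{\mathbb E}\sum_t\log(1+\phi_t)\ge T(1-1/\theta)\log\theta\ge T(\log\theta-1/e).$$
As $L_T\le1/\rho^2\le T$, the product in Lemma 1 has $\widetilde{\mathbb E}$-mean at most $\kappa T$. By Jensen's inequality, $T(\log\theta-1/e-\log2)\le\log(\kappa T)$. Since $T^{1/T}\le e^{1/e}$, we obtain $\theta\le2e^{2/e}\kappa^{1/T}\le5\kappa^{1/T}$. $\square$

**Lemma 3.** $\displaystyle|\nu(f_{T+2})-\nu(f_T)|\le8\sqrt{(\kappa^{1/T}-1)/T}$.

*Proof.* Denote the left side by $\delta$. If $T<8\log\kappa$, then $\kappa^{1/T}\le9(\kappa^{1/T}-1)$, and Lemma 2 suffices. So assume $T\ge8\log\kappa$.

Let $\mathrm{Ent}_t=\mathrm{KL}(\nu P^t\,\|\,\pi)\in[0,\log\kappa]$. For $1\le t\le T$, consider the distributions
$$p(u,v)=(\nu P^{t-1})(u)P(u,v),\qquad p'(u,v)=(\nu P^t)(v)P(v,u).$$
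Reversibility gives $\mathrm{KL}(p\|p')=\mathrm{Ent}_{t-1}-\mathrm{Ent}_t$. As a function of $(X_{t-1},X_t)$, the variable $\xi_t$ has mean $\pm\delta$ under $p$. By $(*)$, it has mean $0$ and second moment $\mathbb E\sigma_t^2$ under $p'$. The Cauchy–Schwarz inequality and the bound $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ yield
$$\delta^2\le2(\mathrm{Ent}_{t-1}-\mathrm{Ent}_t)(\mathbb E\xi_t^2+\mathbb E\sigma_t^2).\tag{3}$$

Let $N=\lceil T/2\rceil$ and $t\le N$. We have $\mathbb E\xi_t^2=\mathbb EU_{t-1}^2+\mathbb E(B_t-B_{t-1})^2$. Lemma 2, applied to $\nu P^{t-1}\le\kappa\pi$ at depth $T-t+1\ge N$, gives $\mathbb EU_{t-1}^2\le5e^{1/4}/N$. We sum the square roots of (3) over $t\le N$ and apply Cauchy–Schwarz again:
$$N\delta\le\sqrt{2(5e^{1/4}+1/2)\log\kappa}\le4\sqrt{\log\kappa}.$$
The claim follows from $\log\kappa\le T(\kappa^{1/T}-1)$. $\square$

The next lemma is the key to Theorem 3. It shows that undoing a Poisson$(r)$ average can produce a negative value only if $\kappa$ is at least about $(T/r)^T$.

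**Lemma 4.** *Let $r>0$, $\epsilon\in(0,1)$, and let $J\ge0$ be even. There is $\beta=\beta(r,\epsilon,J)$ such that for every $T\ge2$ and $N=T+2J+3$,*
$$\sum_{i=0}^J\frac{(-r)^i}{i!}\nu(f_{N-2i})\le-\epsilon\quad\Longrightarrow\quad\kappa\ge T^{-\beta}(T/r)^T.$$

*Proof.* Put $\gamma=\epsilon/(16(1+r)e^r)$. For $0\le t\le T+1$, consider the martingales
$$W_t^i=f_{N-2i-t}(X_t),\qquad W_t=(W_t^0,\dots,W_t^J),\qquad W_t'=(W_t^1,\dots,W_t^{J+1}).$$
Let $\Psi_\rho(w)=\sum_{i=0}^J(-\rho)^iw^i/i!$. For $\rho\in[0,r]$, we have
$$|\Psi_\rho(w)|\le e^r\|w\|_\infty,\qquad\partial_\rho\Psi_\rho(W_t)\ge-\Psi_\rho(W_t'),\qquad|\partial_\rho^2\Psi_\rho(W_t)|\le e^r.\tag{4}$$
In the middle inequality, the two sides differ by $\rho^JW_t^{J+1}/J!\ge0$, because $J$ is even.

*Step 1: backward steps.* For $0\le t\le T$, let
$$\mathcal B_t(v)=\{u:\ |f_{N-2i-t-1}(u)-f_{N-2i-t-2}(v)|\le\gamma\text{ for }0\le i\le J\}.$$
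This set can be read in both directions of time:
$$X_{t+1}\in\mathcal B_t(X_t)\iff\|W_{t+1}-W_t'\|_\infty\le\gamma,\tag{5}$$
$$X_{t-1}\in\mathcal B_t(X_t)\iff\|W_{t-1}'-W_t'\|_\infty\le\gamma.\tag{6}$$
Set $\mathcal B_t^*(v)=\mathcal B_t(v)$ if $P(v,\mathcal B_t(v))\le\gamma$, and $\mathcal B_t^*(v)=\emptyset$ otherwise. Define
$$q_t=P(X_t,\mathcal B_t^*(X_t))\le\gamma,\qquad r_t=r-\sum_{s<t}q_s,$$
$$Y_t=\Psi_{r_t}(W_t)\prod_{s<t}\mathbf 1\{X_{s+1}\notin\mathcal B_s^*(X_s)\}.$$
By hypothesis, $\mathbb EY_0\le-\epsilon$. Let $\tau$ be the first $t\le T+1$ with $Y_t>-\epsilon/2$, and $\tau=\infty$ if there is none. For $t<\tau$, we have $Y_t=\Psi_{r_t}(W_t)\le-\epsilon/2$, and we claim that
$$r_t\ge\gamma,\qquad\|W_t'-W_t\|_\infty>2\gamma.\tag{7}$$

Indeed, $r_t\ge0$ by induction, as $q_{t-1}\le\gamma$. Then $-\epsilon/2\ge\Psi_{r_t}(W_t)\ge1-e^{r_t}$ forces $r_t\ge\gamma$. If the second claim failed, we would have $|W_t^i-W_t^0|\le2\gamma i$. The even-degree Taylor polynomials of $e^{-\rho}$ are positive for $\rho\geq 0$, so $\Psi_{r_t}(W_t)\ge-2\gamma re^r\ge-\epsilon/8$. This is a contradiction.

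*Step 2: the process survives with positive probability.* Let $t\le T$ and $t<\tau$. The number $\rho=r_t-q_t$ is $\mathcal F_t$-measurable and lies in $[0,r]$. By the martingale property of $W_t$, together with (4) and (5),
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le\Psi_\rho(W_t)-q_t\Psi_\rho(W_t')+e^r\gamma q_t.$$
By Taylor's theorem and (4),
$$Y_t=\Psi_{\rho+q_t}(W_t)\ge\Psi_\rho(W_t)-q_t\Psi_\rho(W_t')-e^rq_t^2/2.$$
The conditional drift of $Y$ is thus at most $2e^r\gamma q_t$. By (7), the $q_t$ with $t<\tau\wedge(T+1)$ sum to at most $r$. Therefore
$$-\epsilon/2-e^r\,\mathbb P(\tau=\infty)\le\mathbb EY_{\tau\wedge(T+1)}\le-7\epsilon/8,$$
and hence $\mathbb P(\tau=\infty)\ge\epsilon e^{-r}/4$.

*Step 3: surviving paths are unlikely in reverse.* Call $t\in\{1,\dots,T\}$ *bad* if
$$\|W_t'-W_{t-1}'\|_\infty>\gamma\quad\text{or}\quad\mathbb P(\|W_{t+1}-W_t\|_\infty>\gamma\mid\mathcal F_t)>\gamma.$$
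By the bound on squared increments and Markov's inequality, the expected number of bad times is at most $(J+1)/\gamma^3$. Put $\beta_0=8e^r(J+1)/(\epsilon\gamma^3)$. With probability at least $\epsilon e^{-r}/8$, we have $\tau=\infty$ and at most $\beta_0$ bad times.

Consider this event and a time $t$ that is not bad. By (5) and (7), any step into $\mathcal B_t(X_t)$ would change $W_t$ by more than $\gamma$. Such a step therefore has probability at most $\gamma$, so $\mathcal B_t^*(X_t)=\mathcal B_t(X_t)$. By (6), $X_{t-1}\in\mathcal B_t^*(X_t)$.

Apply Lemma 1 with $\phi_t(u,v)=T^2\,\mathbf 1\{u\in\mathcal B_t^*(v)\}$, so that $\bar\phi_t(X_t)=T^2q_t$. On our event, $\sum_{t=1}^Tq_t\le r$. By the AM–GM inequality, the product in Lemma 1 is at least
$$\frac{T^{2(T-\beta_0)}}{(1+Tr)^T}\ge e^{-1/r}\,T^{-2\beta_0}(T/r)^T.$$
Thus $\kappa\ge(\epsilon/8)e^{-r-1/r}T^{-2\beta_0}(T/r)^T$. Since $T\ge2$, the constant can be absorbed into $\beta$. $\square$

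### B.2 Graphs with prescribed motion

We first pass from weighted graphs to ordinary ones. A symmetric weight matrix $w$ on a set $\mathcal I$ of *sites* defines the walk that moves from $i$ to $i'$ with probability proportional to $w_{ii'}$.

**Lemma 5.** *Suppose $w$ has nonnegative integer entries and positive diagonal, and each of its connected components has an off-diagonal entry at least $2$. Let $H\ge\max w$ be even. There is a connected graph on $\mathcal I\times\mathbb Z_H$ with the following property. Its walk, started uniformly on any fiber $\{i\}\times\mathbb Z_H$ and projected to $\mathcal I$, can be coupled to agree with the $w$-walk for $t$ steps, except with probability at most $t/H$.*

*Proof.* Order $\mathcal I$. For $i<i'$, join $(i,a)$ to $(i',a+s)$ for $0\le s<w_{ii'}$. As $H$ is even, $\mathbb Z_H$ has a symmetric subset of size $w_{ii}$ containing $0$. Join two distinct nodes of fiber $i$ if their difference lies in this subset.

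For $v$ in fiber $i$, the set $N_v$ meets fiber $i'$ in exactly $w_{ii'}$ nodes. So the projected walk is the $w$-walk. An off-diagonal entry at least $2$ connects consecutive nodes of a fiber, so each component of $w$ lifts to a connected graph.

Choose one node in each lifted component and join these nodes by a path. The walk is unaffected until it visits the chosen node of its component. By translation invariance, the unmodified walk is at that node with probability at most $1/H$ at each time. $\square$

**Tracks** Fix integers $K\ge2$, $h\ge0$, $\ell\ge1$ and an even integer $R\ge\ell$. A *track* has $R$ *roots* at position $0$, and one *inner site* at each position $1,\dots,\ell$. Its weights are:

- $K$ between each root and site $1$, and $RK^i$ between sites $i-1$ and $i$ for $2\le i\le\ell$;
- a loop $h+1$ at each root, and a loop $hRK^i+1$ at site $i$.

Let $I_t$ be the position of the walk started at a root. Put $Z=K+h+1$. Let $S_t$ be the sum of $t$ independent copies of a variable $\zeta$ taking the values $1,0,-1$ with probabilities $K/Z,h/Z,1/Z$.

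At a site $1\le i<\ell$, the walk uses the extra unit of loop weight with probability at most $1/(RZ)$. Otherwise it steps like $\zeta$. At a root it steps like $\zeta$, except that $-1$ is replaced by $0$. By gambler's ruin, $S$ ever becomes negative with probability $1/K$. Hence there is a coupling with
$$\mathbb P(I_t\ne S_t\text{ for some }t\le N)\le\frac1K+\frac N{RZ}+\mathbb P\Big(\max_{t<N}S_t\ge\ell\Big).\tag{8}$$

**Datasets** For each class $c$, take $Q$ disjoint tracks and label their roots $c$. Inner sites may receive any labels. Apply Lemma 5 with $H=(h+1)RK^\ell$, and give each node the label of its site and the corresponding noise-free feature. Every class contains at least a fraction $1/(2k)$ of the nodes, and
$$|V|\le2kQ(h+1)R^2K^\ell.\tag{9}$$
Let $y_c(i)$ be the average feature at position $i$ over the tracks of class $c$. Inner sites make up at most a fraction $k\ell/R$ of each class, so
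$$\|g_c^{(t)}-\mathbb E\,y_c(I_t)\|\le\frac{k\ell}R+\frac tH.\tag{10}$$
By rounding barycentric coordinates, we can choose the labels so that the $y_c(i)$, $1\le i\le\ell$, match any prescribed points of $\Delta_e$ within $k/Q$.

### B.3 Proofs of the main results

*Proof of Theorem 1.* Take $h=0$, $\ell=T$, $K=\lceil8T/\epsilon\rceil$, $Q=\lceil4k/\epsilon\rceil$ and $R=2\lceil2kT/\epsilon\rceil$. Match $y_c(t)$ to $z_c^{(t)}$. Each of the first $T$ steps goes forward with probability at least $1-2/K$. By (10), the error is at most
$$\frac{2T}K+\frac kQ+\frac{kT}R+\frac TH\le\epsilon.$$
By (9), $|V|\le(\alpha T)^T$ for a suitable $\alpha(k,\epsilon)$. $\square$

*Proof of Theorem 2.* For (a), project the features on the direction of $g_c^{(t+2)}-g_c^{(t)}$, translate them into $[0,1]$ and apply Lemma 3. The upper bound in (b) follows from $\Gamma\le2$, part (a), inequality (1), and $(kn)^{1/t}-1\le(k+1)(n^{1/t}-1)$ for $n\ge k$.

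For the lower bound, let $K\ge8$ and put
$$b=\frac{\mathrm{Var}\,\zeta}{(\mathbb E\zeta)^2},\qquad j=\big\lceil\max\{4\sqrt{bt},16b\}\big\rceil,\qquad Q=1,\qquad R=100k\ell j.$$
We will choose $K,h,\ell$ so that
$$\ell\ge2,\qquad Z\ell\ge t+2j,\qquad\mathbb P\Big(\max_{s<t+2j}S_s\ge\ell\Big)\le\frac1{10}.\tag{11}$$

Assume (11) for now. Then (8) is at most $1/4$ for $N=t+2j$. By Chebyshev's inequality,
$$\mathbb P\big(S_t>(t+j)\mathbb E\zeta\big)+\mathbb P\big(S_{t+2j}\le(t+j)\mathbb E\zeta\big)\le\frac{2b(t+j)}{j^2}\le\frac14.$$
So the laws of $I_t$ and $I_{t+2j}$ are at total variation distance at least $1/4$. Since $I$ is a Markov chain, the distance between the laws of $I_s$ and $I_{s+2}$ is nonincreasing in $s$. Hence some set $\mathcal A$ of positions satisfies
$$|\mathbb P(I_{t+2}\in\mathcal A)-\mathbb P(I_t\in\mathcal A)|\ge\frac1{4j}.$$
Passing to the complement if needed, we may assume $0\notin\mathcal A$.

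Choose $c,c'$ with $\|e_c-e_{c'}\|=1$. On the track of $c$, label the positions in $\mathcal A$ by $c'$. Give every other site the class of its track. As $H\ge ZR\ge100j(t+2)$, the error (10) is at most $1/(50j)$ at depths $t$ and $t+2$. If $|V|\le n$, we conclude that
$$\Gamma(n,t)\ge\frac1{4j}-\frac4{50j}\ge\frac1{6j}.\tag{12}$$

*Small depths.* Let $h=0$, $8\le K\le8t$ and $\ell=t+2j$, so that (11) holds. Here $b=4K/(K-1)^2\le6/K$, and therefore
$$j\le13+10\sqrt{t/K}\le50\sqrt{t/K}.$$
The logarithm of $2kR^2K^{2j}$ is $O(\sqrt t\log(8t))$, with a constant depending on $k$. So (9) gives $|V|\le(\alpha_0K)^t$ for some $\alpha_0=\alpha_0(k)\geq1$. If $n^{1/t}\ge8\alpha_0$, take $K=\min\{8t,\lfloor n^{1/t}/\alpha_0\rfloor\}$. Then (12) is the required bound.

*Large depths.* Now suppose $n^{1/t}<8\alpha_0$, that is, $t>\log n/\log(8\alpha_0)$. Take
$$K=8,\qquad h=\lceil3000t/\log n\rceil,\qquad\ell=\lceil240t/Z\rceil.$$
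For large $n$, we have $10\le Z\le t/4$. Since $b\le9Z/49$, it follows that $j\le2\sqrt{Zt}\le t$. The expected number of upward steps of $S$ by time $3t$ is $24t/Z$, so (11) follows from Markov's inequality.

Next, $\ell\le0.08\log n+1$ gives $8^\ell\le8n^{1/6}$. By (9) and $t\le n^{1/4}$, we have $|V|=O(t^3n^{1/6}\log^2n)\le n$ for large $n$. Finally, $j=O(t/\sqrt{\log n})$, while $n^{1/t}-1\le8\alpha_0(\log n)/t$. So (12) is again the required bound. $\square$

*Proof of Theorem 3.* (b)$\Rightarrow$(a). Take
$$h=0,\quad\ell=T+\lceil\sqrt T\rceil,\quad Q=T,\quad R=2T^2,\quad K=\big\lfloor(n/(8kT^5))^{1/\ell}\big\rfloor.$$
By (9), $|V|\le n$. Since $T^{T/\ell}\sim T$, we have $T/K\to\lambda$, and in particular $K\to\infty$. Match $y_c(i)$ to $z_c^{(i-T)}$.

For fixed $j$, the rounding error, the error (10) at depth $T+j$, and the error (8) with $N=\ell$ all tend to $0$. The variable $(T+j-S_{T+j})/2$ is binomial with parameters $T+j$ and $1/(K+1)$. It converges to Poisson$(\lambda)$ in total variation, which proves (a).

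(a)$\Rightarrow$(b). For $\lambda=0$, there is nothing to prove. For $\lambda>0$, define
$$z_c^{(j)}=e^\lambda\sum_{i\ge0}\frac{(-\lambda)^i}{i!}\,a_c^{(j-2i)}.$$
Multiplying the two absolutely convergent series gives (2). It remains to show that $z_c^{(j)}\in\Delta_e$.

Suppose not. Then some affine function $\psi$ maps $\Delta_e$ into $[0,1]$ and has $\psi(z_c^{(j)})<0$. The coefficients defining $z_c^{(j)}$ sum to $1$. By continuity and truncation, there are $r\in(0,\lambda)$, an even $J$ and $\epsilon\in(0,1)$ such that
$$\sum_{i=0}^J\frac{(-r)^i}{i!}\psi(a_c^{(j-2i)})\le-2\epsilon.$$
For large $T$, Lemma 4 therefore applies to $\nu_c$ and $f(v)=\psi(x^v)$, with $T+j-2J-3$ in place of $T$. It yields $\limsup T/\kappa_c^{1/T}\le r<\lambda$. On the other hand, (1) gives $\liminf T/\kappa_c^{1/T}\ge\lambda$. This is a contradiction. $\square$

*Proof of Corollary 1.* Every sequence of datasets has a subsequence along which all $g_c^{(T+j)}$ converge. By Theorem 3, it suffices to maximize $\|a_c^{(2)}-a_c^{(0)}\|$ subject to (2). With $p_i=e^{-\lambda}\lambda^i/i!$ and $p_{-1}=0$,
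$$a_c^{(2)}-a_c^{(0)}=\sum_{i\ge0}(p_i-p_{i-1})z_c^{(2-2i)}.$$
By unimodality, the positive and the negative coefficients each have total mass $\max_ip_i$. So the norm is at most $\max_ip_i$. Equality holds if the two groups of points are placed at the two ends of a longest edge. $\square$

*Proof of Corollary 2.* Let $t_0=\log n/\log\log n$ and fix $\eta\in(0,1)$. The terms with $t\le(1+\eta)t_0$ are each at most $1$. By Theorem 2(a) and (1), those with $(1+\eta)t_0<t\le\log n$ sum to $O((\log n)^{1/2+1/(2+2\eta)})$. The remaining terms sum to $O(\sqrt{\log n}\,\log T)$. Both quantities are $o(t_0)$.

Conversely, for fixed $\epsilon$ and large $n$, Theorem 1 applies up to depth $\lfloor(1-\eta)t_0\rfloor$. Prescribe the periodic motion $e_c,e_c,e_{c'},e_{c'},\dots$ along a longest edge. All but two of the terms up to that depth are at least $1-2\epsilon$. Now let $\epsilon,\eta\to0$. $\square$

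## C Related Works

**Oversmoothing** The feature centroid simplex and its mean-field evolution are due to Ji et al. (2025). Oono & Suzuki (2020) bound the distance to the collapsed state in terms of the spectrum. Keriven (2022) and Wu et al. (2023) analyze finite depths in random graph models, and the latter also give graphs on which the feature variance is not monotone. These works concern the rate and the effects of smoothing, whereas we determine which trajectories can occur over all graphs.

**Time regularity of Markov chains** Lemma 3 is a quantitative relative of the zero–two law (Ornstein & Sucheston, 1970). For reversible $P$, it is known that $P^2$ is a Ritt operator on $L^p$ for $1<p<\infty$ (see Le Merdy, 2012). This gives bounds of the form $C_p\kappa^{1/p}/t$. In continuous time, the analyticity sector of Liskevich & Perelmuter (1995) and Cauchy's estimate give $O(\sqrt{\log\kappa}/t)$ for $\kappa\ge2$. The range $t\ge\log\kappa$ of Lemma 3 is the discrete counterpart of that known bound. To our knowledge, the sharp bound for $t<\log\kappa$, the critical depth and the Poisson characterization are new.

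**The closest examples** Lubetzky & Sly (2010) analyze random $d$-regular graphs through the covering tree. They obtain a cutoff window $\sqrt{\log n/(d\log d)}$, which becomes bounded when $d$ is of order $\log n/\log\log n$. Our critical scale and the role of backward steps are thus already visible in that family. Our tracks imitate the radial part of the walk on a tree. Lemmas 3 and 4 show that this behavior is extremal among all reversible chains.

**Techniques** The comparison of forward and backward martingales goes back to Lyons & Zheng (1988), and Peyre (2008) uses it to prove Carne's bound. The entropy step (3) follows an argument used by Benjamini et al. (2015). An expression similar to $\kappa^{1/t}-1$ appears in the uncertainty relation of Proesmans & Van den Broeck (2017), which concerns currents in nonequilibrium steady states.

## D Limitations

Our results concern linear aggregation with a fixed matrix. The constraints extend to fixed symmetric edge weights, but not to directed aggregation: on a dense blow-up of a directed triangle, three centroids rotate for order $n$ layers. We do not treat nonlinear activations or layer-dependent attention.

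The extremal graphs contain a small fraction of nodes of very high degree, so they describe the worst case, and benchmark graphs may behave much more tamely. We prove the lower bound in Theorem 2(b) only for $t\le n^{1/4}$. Theorem 3 is asymptotic, and its convergence may be slow because the critical depth grows so slowly with $n$.
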